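# Asymmetric Graphical Models and the Limits of Lifting by Automorphisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Huynh and Riedel showed that the orbits of a graphical model's automorphism group form a lifting partition for exact variational inference. We show how far the orbits can be from the best such partition. We work with $q$-state pairwise models on simple graphs, in which all nodes share one potential and all edges share one symmetric potential. For infinitely many $n$, we construct an $n$-node graph with no nontrivial automorphism whose nodes and edges fall into a constant number of classes with identical marginals. The identities hold for all potentials and every $q\le cn^{1/5}$. Orbits can fail to be optimal even with $c\sqrt n$ states: for every $q$, two non-isomorphic graphs on $O(q^2)$ nodes have the same partition function in every such model. This gives a quadratic upper bound for a problem of Markström. Finally, for each fixed $q\ge2$, deciding whether two nodes have identical marginals for all potentials is $\mathsf{C_=P}$-complete. Hence no efficiently verifiable notion of symmetry captures the optimal partition unless $\mathsf{NP}=\mathsf{coNP}$.

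## 1 Introduction

Lifted inference saves work by treating variables with equal marginals as one. Bui, Huynh and Riedel [5] gave a general way to find such variables. When parameters are tied, the orbits of the model's automorphism group form a *lifting partition*, so the marginal and maximum a posteriori (MAP) problems can be solved with one variable per orbit. Niepert [14] used orbits in a similar way for sampling.

Could a coarser partition do the same job? For relaxations it can: equitable partitions lift the local polytope [12], and higher-order refinements lift tighter linear programs [13]. These partitions need not be valid for exact inference, and the Frucht graph example in [5] warns against using equitable partitions even for cycle constraints. We ask how much can be gained over orbits when the partition must be exact for every value of the tied parameters. To rule out accidents of a particular choice of features, we use simple undirected graphs and allow every node potential and every symmetric edge potential.

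The closest earlier work concerns partition functions. Andrén and Markström [3] adapted Tutte's rotors [15] to obtain non-isomorphic graphs with the same two-state partition function. Markström [11, Section 5.1] asked whether some fixed number of states determines every graph, and showed that rotors cannot give counterexamples for all $q$. His Problem 5.3 asks for the growth of $f(q)$, the least order of two non-isomorphic graphs with the same $q$-state partition function. We know of no earlier published proof that $f(q)$ is always finite.

Our results come in three parts. In the first, we show that a model with no symmetry can be lifted almost completely. For every $q$, there are arbitrarily large asymmetric graphs with only two classes of node marginals and two classes of edge marginals (Theorem 1). These graphs are at least exponentially large in $q$.

In the second part, we bring the size down to a polynomial. We prove that $f(q)=O(q^2)$, and that orbits can be suboptimal on $n$ nodes with $\Omega(\sqrt n)$ states (Theorem 2). We then construct asymmetric graphs with a constant number of classes for as many as $\Omega(n^{1/5})$ states (Theorem 3). With $n$ states, by contrast, equal marginals always come from an automorphism.

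In the third part, we show that the full improvement is computationally out of reach. Orbits can be found in quasipolynomial time [4]. Recognizing equal marginals is complete for the counting class $\mathsf{C_=P}$, even for binary variables (Theorem 4).

Several ingredients are borrowed. Our identities are assembled from isomorphisms that appear after conditioning, in the spirit of the contextual symmetries of Anand et al. [2]. The vanishing of antisymmetrization over more points than states is classical; see [7] for its role in partition functions. Our parity gadgets are those of Cai, Fürer and Immerman [6], made rigid through unique solvability as in [9]. We use them much as the polynomial $\prod(x_i-x_j)$ is used in graph coloring [1].

## 2 Background on Tied Models and Lifting Partitions

Graphs are finite and simple. An *arc* is an ordered pair of adjacent nodes. A graph is *asymmetric* if its only automorphism is the identity.

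Let $Q=\{0,\dots,q-1\}$ with $q\ge2$. Given a positive vector $\alpha$ and a positive symmetric matrix $H$, both indexed by $Q$, the *tied model* on $G=(V,E)$ gives $x\in Q^V$ the probability $w_G(x)/Z_G$, where
$$w_G(x)=\prod_{v\in V}\alpha_{x_v}\prod_{\{u,v\}\in E}H_{x_ux_v},\qquad Z_G=\sum_x w_G(x).$$
We also regard $w_G(x)$ as a monomial and $Z_G$ as a polynomial in $(\alpha,H)$.

This is the overcomplete exponential family with features $\mathbb I\{x_v=a\}$ and $\mathbb I\{x_u=a,x_v=b\}$, and tied parameters $\theta=(\log\alpha,\log H)$. Let $\mathcal M$ be its marginal polytope and $A^*$ its negative entropy. Marginal and MAP inference are the problems
$$\sup_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle-A^*(\mu),\tag{1}$$
$$\sup_{\mu\in\mathcal M}\ \langle\theta,\mu\rangle.\tag{2}$$
The unique maximizer of (1) is the vector $\mathbf m(\theta)$ of true marginals [17].

A partition of the features is a *lifting partition* for either problem if the supremum is unchanged when $\mu$ must be constant on each cell. The orbits of the automorphism group of $G$ form such a partition [5, Theorem 6]. If $G$ is asymmetric, this partition has $q|V|+q^2|E|$ cells, and nothing is lifted.

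## 3 Equal Marginals without Automorphisms

### 3.1 The Optimal Lifting Partition

**Definition 1.** Two nodes, or two arcs, of $G$ are *$q$-indistinguishable* if they have the same marginal distribution in every tied $q$-state model. The equivalence classes are called *$q$-classes*.

Let $\varphi^*$ put two features in one cell when their expectations agree for all tied parameters. If there are $k_1$ classes of nodes and $k_2$ classes of arcs, then $\varphi^*$ has at most $qk_1+q^2k_2$ cells.

**Proposition 1.** *The partition $\varphi^*$ is the coarsest one that lifts (1) for all tied parameters, and it also lifts (2). If $q\ge|V|$, the $q$-classes are the node and arc orbits.*

*Proof.* By compactness and uniqueness of the maximizer, a partition lifts (1) exactly when $\mathbf m(\theta)$ is constant on its cells. As $\lambda\to\infty$, the vector $\mathbf m(\lambda\theta)$ converges to a maximizer of (2). This limit is constant on the cells of $\varphi^*$.

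Automorphisms preserve marginals. Conversely, let $q\ge|V|$, let $u,v$ be indistinguishable, and choose an injective $x:V\to Q$. Comparing coefficients gives an $x'$ with $w_G(x')=w_G(x)$ and $x'_v=x_u$. Then $(x')^{-1}\circ x$ is an automorphism taking $u$ to $v$. The same argument applies to arcs. ∎

### 3.2 Interchangeable Pieces

A *piece* is a graph $W$ with a distinguished independent set $T$ of *terminals*. Its other nodes are *interior*. For $x\in Q^T$, let $Z_W(x)$ be the sum, over the states of the interior nodes, of the product of all edge weights and all interior node weights. Two pieces with the same terminals are *$q$-interchangeable* if these sums agree for all $x$ and all parameters.

**Lemma 1.**

*(a) Suppose that for every $x\in Q^T$ there is an isomorphism $\psi:W-T\to W'-T$ such that $v$ and $\psi(v)$ always see the same multiset of states on their terminal neighbors. Then $W$ and $W'$ are $q$-interchangeable.*

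*(b) Let $B$ be a graph. For $i\in I$, let $W_i^0,W_i^1$ be $q$-interchangeable pieces with terminals in $B$. For $\tau\in\{0,1\}^I$, form $G^\tau$ by attaching the pieces $W_i^{\tau_i}$ to $B$ with disjoint interiors. Then $Z_{G^\tau}$ and the joint distribution on $B$ do not depend on $\tau$. The joint distribution on $B$ and the $i$-th piece depends only on $\tau_i$.*

*Proof.* In (a), $\psi$ gives a weight-preserving bijection between the terms of $Z_W(x)$ and $Z_{W'}(x)$. In (b), summing out the interior of the $j$-th piece leaves a factor that does not depend on $\tau_j$. ∎

The isomorphism in (a) may vary with $x$, so the pieces themselves need not be isomorphic over $T$.

## 4 Asymmetric Models with Two Node Classes

**Theorem 1.** *For every $q\ge2$, there are arbitrarily large connected asymmetric graphs with at most two $q$-classes of nodes and three $q$-classes of arcs. The arc classes give at most two classes of undirected edges.*

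*Proof.* Fix $N>q$ with $N\equiv1\pmod4$, and take terminals $1,\dots,m$ for a large $m$.

Let $S$ be a set of $N$ terminals and $C$ an undirected cycle through all of $S$. The *sign* of $C$ is the parity of a listing of $S$ along $C$. This is well defined, since a rotation and the reversal of $N$ positions are both even permutations. The *wheel* on $C$ consists of a new copy of $C$, called the rim, and a spoke from each rim node to the terminal it copies.

Let $W_S^0$ and $W_S^1$ consist of all wheels on $S$ of sign $0$ and sign $1$, respectively. In any $x\in Q^S$, two terminals have the same state. Transposing them maps the rims of one sign to those of the other, and preserves the state seen by each rim node. By Lemma 1(a), the two pieces are interchangeable. Let $G^\tau$ contain the piece $W_S^{\tau_S}$ for every $N$-set $S$. This graph is connected.

*Classes.* Every permutation $\gamma$ of the terminals maps $G^\tau$ isomorphically to some $G^{\tau'}$. By Lemma 1(b), all terminals are therefore indistinguishable.

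Now take two rim arcs of $G^\tau$, in wheels $C$ and $C'$ on sets $S$ and $S'$. Choose $\gamma$ taking $C$ to $C'$ and the first arc to the second. Both $G^\tau$ and $G^{\tau'}$ contain the wheel on $C'$, so $\tau'_{S'}=\tau_{S'}$. Lemma 1(b) shows that the two arcs are indistinguishable in $G^\tau$. The same argument applies to rim nodes, and to spokes with a given direction.

*Asymmetry.* Rim nodes have degree three and terminals have larger degree. An automorphism therefore permutes the terminals, and it is determined by that permutation $\gamma$.

Choose $\tau$ uniformly at random. If $\gamma(i)\ne i$, then $\gamma$ moves each of the $M=\binom{m-2}{N-1}$ sets that contain $i$ and omit $\gamma(i)$. For $\gamma$ to preserve $G^\tau$, the value $\tau_{\gamma S}$ must be the one prescribed by $\tau_S$, for every $S$. This has probability at most $2^{-M/2}$. Since $N\ge5$, we have $m!\,2^{-M/2}<1$ for large $m$. Hence some $G^\tau$ is asymmetric. ∎

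## 5 Models with Polynomially Many States

The pieces above store a parity by listing half of all cycles. We now compute a parity with a small linear system.

### 5.1 Parity Networks

Consider a finite set of *bits* and an indexed family of *checks*, each a set of two to four bits. Every bit lies in a check. For a vector $s$ over $\mathbb F_2$ indexed by the bits, put $(\partial s)_c=\sum_{y\in c}s_y$. Some bits are designated as *inputs*, and a vector $t$ indexed by the checks is given.

**Definition 2.** These data form a *parity network* if, for every assignment $b$ to the inputs and every $\tau\in\mathbb F_2$, the system $\partial s=\tau t$ has exactly one solution extending $b$ when $\tau=\sum_e b_e$, and none otherwise.

**Example 1.** The *chain* has inputs $e_1,\dots,e_L$, further bits $y_1,\dots,y_{L-1}$, and checks
$$\{e_1,y_1\},\qquad\{y_{l-1},e_l,y_l\}\quad(1<l<L),\qquad\{y_{L-1},e_L\}.$$
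The vector $t$ is the indicator of the last check. The bits $y_l$ are forced to be the partial sums of the inputs, so the chain is a parity network.

Suppose each input $e$ comes with two sets $A_e^0,A_e^1$ of terminals. For $\tau\in\mathbb F_2$, define a piece $X_\tau$ as follows.

- Each bit $y$ has two nodes $y^0,y^1$.
- Each check $c$ has a node for every $z\in\mathbb F_2^c$ with $\sum_y z_y=\tau t_c$. This node is adjacent to $y^{z_y}$ for all $y\in c$.
- For each input $e$, the node $e^i$ is adjacent to every terminal in $A_e^i$.

For an input $e$, let $s$ solve $\partial s=t$ with $e$ as its only nonzero input. The maps $y^i\mapsto y^{i+s_y}$ and $z\mapsto z+s|_c$ define isomorphisms
$$\psi_e:X_\tau-T\longrightarrow X_{\tau+1}-T.\tag{3}$$
They exchange $e^0$ and $e^1$, and fix the nodes of all other inputs.

To control automorphisms, we decorate these pieces. Give the bits and checks distinct *names*, each consisting of a *kind* from a bounded list and a tuple of one to three terminals. Nodes inherit the name of their bit or check. For every interior node $v$ and every position in its tuple, add a *pointer* node adjacent to $v$ and to the terminal in that position. Color the original interior nodes by kind and the pointers by position. Terminals receive separate colors.

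Finally, number the colors and attach a pendant path with $j$ new nodes to each node of color $j$. Call the resulting piece $W_\tau$. The paths at terminals belong to the base graph $B$, so they are attached only once. Before the paths are added, all our decorated graphs have minimum degree at least two. Repeated deletion of leaves thus recovers them, and every isomorphism of the final uncolored graphs preserves the colors. Decoration increases the size by a constant factor.

**Lemma 2.** *Suppose every input has $A_e^0=\{i\}$ and $A_e^1=\{j\}$ for distinct terminals $i,j$, and every unordered pair of terminals occurs in this way.*

*(a) If $q<|T|$, then $W_0$ and $W_1$ are $q$-interchangeable.*

*(b) If a color-preserving isomorphism $W_\tau\to W_{\tau'}$ fixes every terminal, then $\tau=\tau'$ and the isomorphism is the identity.*

*Proof.* (a) Given $x\in Q^T$, choose an input $e$ whose two terminals have the same state. The map $\psi_e$ preserves names, so it extends to the pointers and pendant paths. It preserves the terminal neighbors of every node except $e^0$ and $e^1$, and these two see the same state. Apply Lemma 1(a).

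(b) The colors and pointers force the isomorphism to preserve names. It therefore sends $y^i$ to $y^{i+s_y}$ for some vector $s$. This vector vanishes on the inputs, since $e^0$ and $e^1$ have different terminal neighbors. Adjacency forces a check node $z$ to go to $z+s|_c$, so $\partial s=(\tau+\tau')t$. Definition 2 gives $\tau=\tau'$ and $s=0$. All bit and check nodes are thus fixed, and so are their pointers and paths. ∎

### 5.2 A Quadratic Bound

**Theorem 2.** *Let $q\ge2$.*

*(a) There are non-isomorphic connected graphs $G_0,G_1$, with the same number of nodes and with $O(q^2)$ nodes and edges, such that $Z_{G_0}=Z_{G_1}$ for all $q$-state parameters. In particular, $f(q)=O(q^2)$.*

*(b) For every $m\ge6$, there is a connected asymmetric graph with $\Theta(mq^2)$ nodes whose nodes and arcs form $O(q^2)$ $q$-classes. One node class has at least $m$ members.*

*Proof.* Take $q+1$ terminals and the chain with one input for each pair. Name $e_l$, $y_l$ and the $l$-th check by the $l$-th pair, using three kinds. The pieces $W_0,W_1$ have $\Theta(q^2)$ nodes and edges.

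(a) Form $G_\tau$ from $W_\tau$ by joining the terminals in a path and giving the first terminal its own color. Lemmas 1(b) and 2(a) give $Z_{G_0}=Z_{G_1}$. An isomorphism $G_0\to G_1$ would fix every terminal, contrary to Lemma 2(b).

(b) Take copies $G_{\tau_i}$ for $i\in\mathbb Z_m$, and join their first terminals in a cycle. Set $\tau_i=1$ exactly when $i\in\{0,1,3\}$. An automorphism induces a symmetry of the cycle, which preserves $\tau$ by Lemma 2(b). The gaps $1,2,m-3$ between the marked positions are distinct, so this symmetry is trivial. Lemma 2(b) then shows that the automorphism is the identity.

To find the marginal of a node or arc, Lemma 1(b) lets us replace every piece not containing it by $W_0$, and we may then rotate the cycle. The marginal thus depends only on the position within a copy, or on the direction along the cycle, and on the value of $\tau$ for that copy. This leaves $O(q^2)$ classes. The first terminals lie in the base graph, so they are all indistinguishable. ∎

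Taking $m=6$ shows that orbits can be suboptimal with $\Omega(\sqrt n)$ states.

### 5.3 A Constant Number of Classes

The chain produces many classes because its positions are all different. We need a parity network whose bits fall into boundedly many orbits, and whose solution is still unique. Arithmetic progressions covering half of a prime field provide one.

Let $p=4r+1$ be prime. Take bits $b_x$ for $x\in\mathbb F_p$, an output bit $\beta$, and bits $w(x,d)$ for $x\in\mathbb F_p$ and $d\in\mathbb F_p^*$. For all $x$ and $d$, impose the following equations over $\mathbb F_2$:
$$w(x,d)+w(x+d,d)+b_{x+d}+b_{x+(2r+1)d}=0,\tag{4}$$
$$w(x,d)+w(x+rd,d)+w(x,d/2)=0,\tag{5}$$
$$w(x,d)+w(x,-d)+b_x+\beta=\varepsilon.\tag{6}$$
This system is invariant under the affine maps of $\mathbb F_p$.

**Lemma 3.** *For every $b$, equations (4) and (5) have a unique solution $w$. With this $w$, equations (6) hold if and only if $\beta=\varepsilon+\sum_xb_x$.*

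*Proof.* Let $J(x,d)=\{x+jd:1\le j\le2r\}$, and put $w(x,d)=\sum_{y\in J(x,d)}b_y$. Equation (4) is immediate.

The symmetric difference of $J(x,d)$ and $J(x+rd,d)$ consists of the points $x+jd$ with $j\in[1,r]\cup[2r+1,3r]$. Modulo $p$, the corresponding values of $2j$ are $2,4,\dots,2r$ and $1,3,\dots,2r-1$. The symmetric difference is therefore $J(x,d/2)$, which proves (5).

For uniqueness, let $b=0$. By (4), $w(x,d)$ does not depend on $x$. The first two terms of (5) then cancel, so $w=0$.

Finally, $J(x,d)$, $J(x,-d)$ and $\{x\}$ partition $\mathbb F_p$. This gives the claim about (6). ∎

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every prime $p\ge13$ with $p\equiv1\pmod4$, there is a connected asymmetric graph with $\Theta(p^5)$ nodes and edges whose nodes and arcs form at most $C$ $q$-classes for every $2\le q\le p$.*

*Proof.* The terminals are the points of the projective plane over $\mathbb F_p$. We attach one piece to each line $\ell$.

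*The network on a line.* There is an input $e(o,y)$ for each ordered pair of distinct points of $\ell$, with $A^0=\{o\}$ and $A^1=\{y\}$. There is also a bit $\beta(o)$ for each $o\in\ell$. The set $\ell\setminus\{o\}$ is an affine line, with coordinates unique up to affine maps. On it we place two copies of (4)–(6), each with its own bits $w$:

1. The first has $b_y=e(o,y)$, output $\beta(o)$, and $\varepsilon=0$.
2. The second has $b_y=\beta(y)$, output $\beta(o)$, and $\varepsilon=\tau$.

Thus $t$ is the indicator of the checks (6) in all the second copies. By Lemma 3, the inputs determine all other bits, with $\beta(o)=\sum_ye(o,y)$. The second copies are then satisfied exactly when
$$\tau=\sum_o\beta(o)=\sum_{o\ne y}e(o,y).$$
So this is a parity network.

Name $e(o,y)$ by the tuple $(o,y)$ and $\beta(o)$ by $(o)$. Name the bits and checks indexed by $(x,d)$ by $(o,x,x+d)$. There are four kinds of bits and six kinds of checks. Since $\ell$ has $p+1>q$ points, the two decorated pieces on $\ell$ are $q$-interchangeable by Lemma 2(a).

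Choose a value $\tau_\ell$ for each line, and let $G^\tau$ be the resulting graph. It is connected and consists of $p^2+p+1$ pieces of size $\Theta(p^3)$.

*Classes.* A projective transformation restricts to affine maps between punctured lines. Every $\gamma\in\mathrm{PGL}(3,p)$ therefore gives an isomorphism $G^\tau\to G^{\tau\circ\gamma^{-1}}$.

An interior node or an arc of a piece is specified by its line, a tuple of at most three distinct points on that line, and a bounded amount of local data. These data record a kind, a superscript or check assignment, and any relevant position in an equation, tuple or pendant path, together with a direction for an arc. The isomorphisms above preserve the local data.

For each $j\le3$, the group $\mathrm{PGL}(3,p)$ is transitive on lines equipped with $j$ ordered distinct points. By Lemma 1(b), the marginal therefore depends only on the local data and on $\tau_\ell$. The same lemma handles the terminals and their pendant paths. The number of classes is thus bounded independently of $p$ and $q$.

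*Asymmetry.* A nonidentity element of $\mathrm{PGL}(3,p)$ fixes at most $p+2$ lines, because fixed lines correspond to the eigendirections of a non-scalar $3\times3$ matrix. It moves at least $p^2-1$ lines, so it preserves a random $\tau$ with probability at most $2^{-(p^2-1)/2}$. The group has order less than $p^8$, and $p^82^{-(p^2-1)/2}<1$. We may therefore fix a $\tau$ with trivial stabilizer.

The interior of each piece is connected. Indeed, the nodes of a check with at least three bits connect all nodes of those bits, and the checks (6) link all bits of the piece. An automorphism of $G^\tau$ preserves colors, so it permutes the terminals and the pieces. It thus induces a collineation $\gamma$. Since $p$ is prime, the fundamental theorem of projective geometry gives $\gamma\in\mathrm{PGL}(3,p)$.

Compose the automorphism with the isomorphism induced by $\gamma^{-1}$. The result is an isomorphism $G^\tau\to G^{\tau\circ\gamma}$ that fixes all terminals. Lemma 2(b) gives $\tau_\ell=\tau_{\gamma\ell}$ for every line, so $\gamma$ is the identity. By the same lemma, so is the automorphism. ∎

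On these graphs, the orbit partition has $\Theta(q^2n)$ cells and the optimal lifting partition has $O(q^2)$.

## 6 Complexity of the Optimal Lifting Partition

A GapP function is a difference of two $\#\mathsf P$ functions. The class $\mathsf{C_=P}$ consists of the zero sets of GapP functions, and it contains $\mathsf{coNP}$. We use two standard facts [8, 16]. GapP is closed under uniform sums and under products. Deciding whether a Boolean circuit accepts exactly half of its inputs is $\mathsf{C_=P}$-complete.

**Theorem 4.** *For every fixed $q\ge2$, the following problems are $\mathsf{C_=P}$-complete under polynomial-time many-one reductions:*

*(a) deciding whether two graphs have the same polynomial $Z$;*

*(b) deciding whether two nodes of a graph are $q$-indistinguishable.*

*Proof.* For fixed $q$, only polynomially many monomials $w_G(x)$ can occur. The coefficient of each, with or without a condition $x_u=a$, is a $\#\mathsf P$ function. Summing the squared differences of the relevant coefficients puts both problems in $\mathsf{C_=P}$.

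*Step 1: a counting problem.* Take a circuit of AND and NOT gates, and treat negations as literals. Replace each gate $c=a\wedge b$ by the clauses
$$(\neg a,c,u),\qquad(\neg b,c,v),\qquad(u,v,w),$$
where $u,v,w$ are new variables and each clause requires exactly one true literal. For all $a,b$, these clauses have a unique solution, in which $c=a\wedge b$. Let the resulting formula have variables $\xi_1,\dots,\xi_k$, with $\xi_1$ the output variable. The circuit accepts half of its inputs if and only if
$$\Delta:=\sum_{\xi\text{ satisfying}}(-1)^{\xi_1}$$
is zero.

*Step 2: the graphs.* Take a terminal for each of the $2k$ literals, and reference terminals $r_{a,i}$ for $a\in Q$ and $i\in\{1,2,3\}$. For a multiset $\nu$ of at most three states, let $R_\nu$ contain the $r_{a,i}$ with $i$ at most the multiplicity of $a$ in $\nu$. Use the chain whose inputs $(A^0,A^1)$ are:

1. $(\{r_{a,i}\},\{r_{b,j}\})$ for all $a<b$ and all $i,j$;
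2. $(\{\xi_i,\neg\xi_i\},R_\nu)$ for every $i$ and every $\nu\ne\{0,1\}$ of size two;
3. $(\Lambda,R_\nu)$ for every clause $\Lambda$ and every $\nu\ne\{0,0,1\}$ of size three;
4. $(\{\xi_1\},\{\neg\xi_1\})$ and $(\{r_{0,1}\},\{r_{1,1}\})$.

List each input of the first three types twice. Let $L$ be the total number of inputs, and let $X_0,X_1$ be the undecorated pieces. They have polynomial size, and equal numbers of nodes and of edges.

The difference $D(x)=Z_{X_0}(x)-Z_{X_1}(x)$ depends only on the pair of multisets of states at each input. Its defining expression makes sense for any list of such pairs. By (3), exchanging the two multisets at one input negates $D$. In particular, $D=0$ if the two multisets at some input are equal.

Suppose they differ at every input. Type 1 then forces $x_{r_{a,i}}=\pi(a)$ for some permutation $\pi$ of $Q$. Type 2 forces each pair of opposite literals to have states $\pi(0)$ and $\pi(1)$, which we read as false and true. Type 3 says that every clause is satisfied. Such assignments $x$ therefore correspond bijectively to pairs consisting of $\pi$ and a satisfying assignment $\xi$.

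For fixed $\pi$, all the multisets are prescribed, except that the two at $(\{\xi_1\},\{\neg\xi_1\})$ are exchanged when $\xi_1$ is true. Let $D_\pi$ be the value of $D$ on the prescribed list with $\xi_1$ false. Then
$$Z_{X_0}-Z_{X_1}=\Delta\cdot K\cdot\prod_{a\in Q}\alpha_a^3,\qquad K=\sum_\pi(\alpha_{\pi(0)}\alpha_{\pi(1)})^kD_\pi.\tag{7}$$

*Step 3: $K$ is a nonzero polynomial.* Evaluate it at $\alpha=(1,1,0,\dots,0)$, with $H_{0a}=1$ for all $a$ and with $H_{1a}$ the $a$-th prime for $a\ge1$. Only permutations preserving $\{0,1\}$ contribute, and the interior nodes take only the states $0$ and $1$.

Sum out the check nodes. A check with right-hand side $\varepsilon$ leaves a factor $F_\varepsilon$, a function of the states of its bit nodes. Exchanging the states of $y^0$ and $y^1$, for any one of its bits $y$, interchanges $F_0$ and $F_1$. Hence $F_\varepsilon=F^++(-1)^\varepsilon F^-$, where $F^+$ is even and $F^-$ is odd under each such exchange.

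An odd function of two binary states is a multiple of $\delta_y=x_{y^0}-x_{y^1}$. For a check with $j$ bits, we thus have $F^-=\kappa_j\prod_y\delta_y$. A check node with $i$ neighbors in state $1$ contributes $1+2^i$. Evaluating where all $\delta_y=1$ gives
$$2\kappa_2=5\cdot2-3^2=1,\qquad2\kappa_3=9\cdot3^3-5^3\cdot2=-7.$$
The edges from an input $e$ to the terminals give a factor whose odd part is $g_e\delta_e$. If $\nu^0,\nu^1$ are the multisets at $e$, then
$$2g_e=\prod_{a\in\nu^0}H_{1a}-\prod_{a\in\nu^1}H_{1a}.$$
This is nonzero, since the multisets are distinct and have the same size.

Expand every factor into its even and odd parts. Each bit occurs in exactly two factors, and the sum over its states vanishes unless their parities agree. The chain is connected, so only the all-even and all-odd terms survive. The former cancels in $D_\pi$. Each of the $2L-1$ bits contributes $\sum\delta_y^2=2$ to the latter, so
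$$D_\pi=2^{2L}\kappa_2^2\kappa_3^{L-2}\prod_eg_e.$$
The inputs of the first three types are doubled, and the two of type 4 carry the same multisets. The product of the $g_e$ is therefore positive. All contributing $D_\pi$ are nonzero and have the same sign, so $K\ne0$. By (7), $Z_{X_0}=Z_{X_1}$ if and only if $\Delta=0$. This proves (a).

*Step 4: from partition functions to marginals.* Take the disjoint union of $X_0$ and $X_1$. Add a node $u_0$ adjacent to all of $X_0$, and a node $u_1$ adjacent to all of $X_1$. Writing $H_a$ for row $a$ and $\circ$ for the coordinatewise product, we have
$$\Pr(x_{u_\tau}=a)\ \propto\ \alpha_a\,Z_{X_\tau}(\alpha\circ H_a,H).$$
If $Z_{X_0}=Z_{X_1}$, the two nodes are indistinguishable.

Conversely, suppose they are indistinguishable. Fix $H$ so that the vector $\rho_a=H_{1a}/H_{0a}$ has a unique largest coordinate $b$. Put $R(\alpha)=Z_{X_0}(\alpha,H)/Z_{X_1}(\alpha,H)$. Equality of the marginals gives $R(\alpha\circ H_1)=R(\alpha\circ H_0)$, and hence $R(\alpha\circ\rho)=R(\alpha)$, for all positive $\alpha$.

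The function $R$ is homogeneous of degree zero. Iterating the last identity and passing to the limit shows that $R(\alpha)$ equals its value at the $b$-th unit vector. That value is $1$, since $X_0$ and $X_1$ have equally many edges. The matrices $H$ considered contain an open set, so $Z_{X_0}=Z_{X_1}$ as polynomials. This proves (b). ∎

*Remark.* An automorphism is a short certificate that two nodes are indistinguishable. Richer kinds of symmetry, such as those in [2, 10], can certify further identities. Theorem 4 shows that no sound system of polynomial-size, polynomial-time checkable certificates covers all indistinguishable pairs, unless $\mathsf{NP}=\mathsf{coNP}$.

## 7 Conclusion

For tied pairwise models, the orbit partition of [5] can exceed the optimal lifting partition by a factor linear in the number of nodes. This happens with no nontrivial automorphism and with polynomially many states. Finding the optimal partition, however, is $\mathsf{C_=P}$-hard for every fixed number of states.

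Two questions remain open. The number of states needed to guarantee that indistinguishable nodes lie in one orbit is between $\Omega(\sqrt n)$ and $n$, and we have not determined its order. We also do not know whether the two node classes in Theorem 1 can be reduced to one.

## References

[1] N. Alon and M. Tarsi. Colorings and orientations of graphs. *Combinatorica* 12, 1992.

[2] A. Anand, A. Grover, Mausam and P. Singla. Contextual symmetries in probabilistic graphical models. *IJCAI*, 2016. arXiv:1606.09594.

[3] D. Andrén and K. Markström. The bivariate Ising polynomial of a graph. *Discrete Applied Mathematics* 157, 2009.

[4] L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

[5] H. H. Bui, T. N. Huynh and S. Riedel. Automorphism groups of graphical models and lifted variational inference. *UAI*, 2013. arXiv:1309.6822.

[6] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

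[7] J. Draisma, D. Gijswijt, L. Lovász, G. Regts and A. Schrijver. Characterizing partition functions of the vertex model. *Journal of Algebra* 350, 2012.

[8] S. Fenner, L. Fortnow and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences* 48, 1994.

[9] Y. Gurevich and S. Shelah. On finite rigid structures. *Journal of Symbolic Logic* 61, 1996.

[10] A. Anand, R. Noothigattu, P. Singla and Mausam. Non-count symmetries in Boolean & multi-valued prob. graphical models. *AISTATS*, 2017. arXiv:1707.08879.

[11] K. Markström. From the Ising and Potts models to the general graph homomorphism polynomial. arXiv:1401.6335, 2014.

[12] M. Mladenov, B. Ahmadi and K. Kersting. Lifted linear programming. *AISTATS*, 2012.

[13] M. Mladenov, A. Globerson and K. Kersting. Efficient lifting of MAP LP relaxations using k-locality. *AISTATS*, 2014.

[14] M. Niepert. Markov chains on orbits of permutation groups. *UAI*, 2012. arXiv:1206.5396.

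[15] W. T. Tutte. Codichromatic graphs. *Journal of Combinatorial Theory, Series B* 16, 1974.

[16] K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23, 1986.

[17] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning* 1, 2008.
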